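\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\usepackage[most]{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Wass}{\mathcal{W}_2}
\newcommand{\xs}{x^\star}
\newcommand{\xh}{\widehat{x}}
\newcommand{\xbag}{\widehat{x}_{\mathrm{bag}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\begin{center}
{\bf\LARGE Stochastic Optimization with Constraints:\\[.15cm]
The Sharp Non-asymptotic Error at Most Instances}

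\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how accurately the minimizer of a strongly convex expected loss over an arbitrary closed convex set can be estimated from $N$ samples. Khamaru proposed as a benchmark the scaled mean squared distance $\delta^2$ between the solution and the solution of a random linear perturbation of the problem. It was not known whether this benchmark is a statistical limit at finite $N$. We show that the limit is the scaled \emph{variance} $s^2$ of the perturbed solution. At most instances in a small neighborhood of any given problem, and up to lower-order terms, every estimator has error at least $s/\sqrt N$, and a one-pass bagged proximal gradient method has error at most $s/\sqrt N$. At these instances $s^2\le\delta^2\le 2s^2$ to leading order, and the factor $2$ is attained. In dimension $d$ the neighborhood has Kullback--Leibler size $d^{3/2}/N$. On neighborhoods of smaller order, $\delta^2$ can exceed the achievable risk by an unbounded factor at most instances. Neither the constants nor the sample size requirement depend on the geometry of the constraint set.
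\end{abstract}

\section{Introduction}

Given iid samples $z_1,\dots,z_N$ from an unknown distribution $P$, we want to estimate
\begin{equation}\label{eq:problem}
\xs_P=\argmin_{x\in\R^d}\,\{f_P(x)+R(x)\},\qquad f_P(x)=\E_{z\sim P}f(x,z),
\end{equation}
in the Euclidean norm $|\cdot|$. The function $f_P$ is smooth and strongly convex. The penalty $R$ is known and convex, and the main example is the indicator of a constraint set. We ask for the smallest error that can be achieved on a particular instance with a particular sample size.

\subsection{M-estimators and stochastic approximation}

For regular problems the answer is known as $N\to\infty$. Duchi and Ruan~\cite{DR} computed the H\'ajek--Le Cam local minimax bound for smooth constraints, and the constrained M-estimator attains it. Davis, Drusvyatskiy and Jiang~\cite{DDJ} showed that averaged projected stochastic gradient descent attains it too. These results linearize the solution as a function of the gradient noise. This requires conditions such as strict complementarity, and the sample size at which it becomes accurate can be made arbitrarily large by changing the constraint set. For limit laws in non-regular convex problems, see Brunel~\cite{Br}.

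\subsection{Non-asymptotic bounds}

Khamaru~\cite{Kh} avoided the linearization by using the solution of a randomly tilted problem to define a benchmark $\delta^2$. He analyzed a variance-reduced proximal gradient (VRPG) method that attains it up to constants and a logarithmic loss in the sample size, and he asked for a matching non-asymptotic lower bound. Jiang and Pananjady~\cite{JP} proved finite-sample local minimax bounds for unconstrained problems, and remarked that it is unclear whether Khamaru's construction captures the hardest instances at fixed $N$. Two-point bounds, which settle the one-dimensional case, are in~\cite{ZCDL}. Yang and Yuan~\cite{YY} study local minimax regret for linear objectives.

\paragraph{Constrained least squares:} The closest finite-sample results concern a Gaussian mean that lies in the constraint set. Chatterjee~\cite{Ch} proved that the error of least squares concentrates and can be far from minimax. He also proved that for any competitor there is \emph{one} mean, somewhere in the set, at which least squares loses at most a universal factor; see also~\cite{CGZ}. Kur, Putterman and Rakhlin~\cite{KPR} showed that the variance of least squares is at most of minimax order, so that any suboptimality comes from bias. Our results concern \emph{most} instances near every given problem, allow general losses, and identify the constants.

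\paragraph{Bagging:} Averaging solutions over resampled or perturbed data is an old idea~\cite{Bre,Be}. Christensen, Moon and Schorfheide~\cite{CMS} showed, in fixed dimension and as $N\to\infty$, that Bayes and bootstrap rules have optimal average risk in decision problems with directionally differentiable payoffs, while plug-in rules need not. Theorem~\ref{thm:avg} below is a finite-sample relative of that principle.

\subsection{Contribution and organization}

Section~\ref{sec:bench} defines the variance benchmark, and Section~\ref{sec:setup} gives the assumptions. Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, shows that at most instances the variance benchmark is a lower bound for all estimators, is attained with constant one by Algorithm~\ref{alg}, and is within a factor two of $\delta^2$. Theorem~\ref{thm:sharp} shows that, in this last comparison, both the factor and the size of the neighborhood are sharp. The proofs are in Sections~\ref{sec:proof} and~\ref{sec:sharp} and the appendix.

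\section{Two instance-dependent benchmarks}\label{sec:bench}

\subsection{The perturbed problem and its variance}

Following~\cite{Kh}, tilt the objective by the sampling error of the gradient at the solution:
\[
\xs_N=\argmin_x\Big\{f_P(x)+R(x)+\Big\langle x,\ \frac1N\sum_{i=1}^N\nabla f(\xs_P,z_i)-\nabla f_P(\xs_P)\Big\rangle\Big\}.
\]
Define
\begin{equation}\label{eq:bench}
\delta_P^2=N\,\E_P|\xs_N-\xs_P|^2,\qquad s_P^2=N\,\E_P|\xs_N-\E_P\xs_N|^2 .
\end{equation}
The first quantity is Khamaru's benchmark, and the second is its variance part. If the solution is differentiable in the tilt, both converge to the H\'ajek--Le Cam constant. The regular asymptotic theory therefore cannot tell which of them is the right finite-sample quantity.

\subsection{What a lower bound can say}

No lower bound holds at every instance, because a constant estimator is exact at one of them. Passing to the worst case over a neighborhood does not rescue $\delta_P^2$: Theorem~\ref{thm:sharp} gives instances where it exceeds the local minimax risk by a factor of order $\sqrt d$. Classical statistics offers another formulation. Le Cam~\cite{LC} proved that an estimator can asymptotically beat the information bound only on a null set of parameters. We look for a finite-sample statement of this kind.

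\begin{tcolorbox}
Which quantity bounds the error of every estimator from below at most instances near a given problem, for every constraint set? Can one algorithm attain it?
\end{tcolorbox}

\section{Problem setup}\label{sec:setup}

Fix a reference distribution $P_0$, and write $f=f_{P_0}$ and $\xs=\xs_{P_0}$. Let $\Sigma=\Cov_{P_0}\nabla f(\xs,z)$, which we take to be invertible. Put
\[
A=\Sigma^{1/2},\qquad w(z)=-A^{-1}\big(\nabla f(\xs,z)-\nabla f(\xs)\big).
\]

\subsection*{Assumptions}
\begin{enumerate}[label=\textbf{A\arabic*.}]
\item The function $f$ is $\mu$-strongly convex.
\item The penalty $R$ is closed, proper and convex.
\item For each $z$, the gradient $\nabla f(\cdot,z)$ is $L$-Lipschitz.
\item For some $K\ge1$ and all unit vectors $u$, we have $\E_{P_0}\exp(|\ip{u}{w}|/K)\le2$.
\end{enumerate}
The first three are the assumptions of~\cite{Kh}. We write
\[
\sigma^2=\|\Sigma\|_{\mathrm{op}},\qquad r=\tr\Sigma/\sigma^2\le d,\qquad \kappa=L/\mu,\qquad \ell=\sigma/\mu .
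\]
Thus $\ell/\sqrt N$ is the worst-case error of a \emph{one-dimensional} problem, while $s_{P_0}$ can be as large as $\ell\sqrt r$. The symbol $\lesssim$ and the letter $C$ stand for universal constants. The constants $C_p,c_p$ depend only on $p$ and may change from line to line.

\subsection*{A random nearby instance}
Fix an integer $m\ge1$, let $N\ge3$, and let $B$ be the centered ball of radius $\rho=30\sqrt{md\log N}$. Draw
\begin{equation}\label{eq:prior}
t\sim\mathrm{Unif}[m,2m],\qquad \theta\mid t\sim\Ncal(0,tI_d).
\end{equation}
If $\theta\in B$, let $P$ be the exponential tilt
\[
dP\propto\exp\big(\ip{\theta}{w(z)}/\sqrt N\big)\,dP_0.
\]
Otherwise, which has probability $O(1/N)$, let $P=P_0$. We write $P\sim\pi_m$. This law involves the constraint set only through the point $\xs$ at which the gradient noise is evaluated. Under condition~\eqref{eq:cond} below, $\KL(P\|P_0)\lesssim|\theta|^2/N$, which is typically of order $md/N$.

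\section{Main results}\label{sec:main}

\subsection{Bagged variance-reduced proximal gradient}

Algorithm~\ref{alg} computes a pilot point, estimates the gradient there, and forms $m$ multiplier-bootstrap copies of this estimate. It runs one variance-reduced epoch~\cite{JZ,XZ,Kh} for each copy and averages the results. It makes one pass over the data and evaluates at most $5N/4$ gradients. It does not use $P_0$ or $\Sigma$.

\begin{algorithm}[ht]
\caption{\quad Bagged VRPG}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $x_0$, $\mu$, $m$. Set $n=\lfloor N/(4m)\rfloor$, $N'=N-2n$ and $\lambda=6\log N/(\mu n)$. Split the samples into batches of sizes $n$, $N'$, $n$.
\STATE Starting at $x_0$, run $x\leftarrow\prox_{\lambda R}(x-\lambda\nabla f(x,z))$ through the first batch. Call the result $\bar x$.
\STATE On the second batch, let $g_i=\nabla f(\bar x,z_i)$, with mean $\bar g$. With iid $e_{ij}\sim\Ncal(0,1)$, set
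\[
u_j=\bar g+\frac1{N'}\sum_i e_{ij}(g_i-\bar g),\qquad j=1,\dots,m.
\]
\STATE For each $j$, start at $\bar x$ and run
\[
x\leftarrow\prox_{\lambda R}\big(x-\lambda\{\nabla f(x,z)-\nabla f(\bar x,z)+u_j\}\big)
\]
through the third batch. Call the result $\xh_j$.
\STATE Return $\xbag=\frac1m\sum_j\xh_j$.
\end{algorithmic}
\end{algorithm}

\subsection{Instance-dependent guarantees}

For a sufficiently small universal constant $c_0$, we assume
\begin{equation}\label{eq:cond}
m\ge\sqrt r,\qquad \eta:=\frac{(K^3+\kappa)\,md\log N}{\sqrt N}\le c_0,\qquad |x_0-\xs|\le N\ell .
\end{equation}
The choice $m=\lceil\sqrt d\,\rceil$ always meets the first condition. An \emph{estimator} is any measurable, possibly randomized, function of the samples. It may depend on the loss, on $R$, on $P_0$, and even on $t$.

\begin{theorem}\label{thm:main}
Assume A1--A4 and~\eqref{eq:cond}. Let $\xh$ be any estimator, let $p\in(0,1)$, and put
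\[
\Delta_P=C_p\,\ell^{1/4}(\ell+s_P)^{3/4}.
\]
With probability at least $1-p$ over $P\sim\pi_m$, the samples from $P$, and any randomization,
\begin{enumerate}[label=(\alph*)]
\item $\sqrt N\,|\xh-\xs_P|\ \ge\ s_P-\Delta_P$;
\item $\sqrt N\,|\xbag-\xs_P|\ \le\ s_P+\Delta_P$;
\item $s_P\le\delta_P\le\sqrt2\,s_P+\Delta_P$.
\end{enumerate}
\end{theorem}

By Young's inequality, $\Delta_P\le\varepsilon s_P+C_{p,\varepsilon}\ell$ for every $\varepsilon>0$. So, against any competitor and with probability at least $1-p$,
\[
|\xbag-\xs_P|\le(1+\varepsilon)\,|\xh-\xs_P|+C_{p,\varepsilon}\frac{\sigma}{\mu\sqrt N}.
\]
The remainder is dimension-free. The theorem also gives a non-asymptotic lower bound in terms of Khamaru's benchmark.

\begin{corollary}\label{cor}
Under the same conditions, for every estimator and every $\varepsilon\in(0,1)$, all $P$ outside a set of $\pi_m$-probability $\varepsilon$ satisfy
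\[
N\,\E_P|\xh-\xs_P|^2\ \ge\ \max\big\{(1-\varepsilon)s_P^2,\ (\tfrac12-\varepsilon)\delta_P^2\big\}-C_\varepsilon\ell^2 .
\]
\end{corollary}

\begin{proof}
Take $p=\varepsilon^2/4$. By Markov's inequality, outside a set of instances of probability $\varepsilon$, the event in Theorem~\ref{thm:main} has conditional probability at least $1-\varepsilon/4$. Square (a) and (c) and use Young's inequality.
\end{proof}

Theorem~\ref{thm:main} is informative when $s_P\gg\ell$, that is, when many directions contribute to the error. A remainder of order $\ell$ is unavoidable, since the error does not concentrate in dimension one. For the averaged risk the remainder can be made small in every dimension. Let $\|\cdot\|_2$ denote the $L^2$ norm over all randomness, including $P\sim\pi_m$.

\begin{theorem}\label{thm:avg}
Assume A1--A4 and~\eqref{eq:cond}, and put $\bar\Delta=C\ell(\sqrt{r/m}+\eta)$. For every estimator,
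\[
\sqrt N\|\xh-\xs_P\|_2\ge\|s_P\|_2-\bar\Delta,\qquad
\sqrt N\|\xbag-\xs_P\|_2\le\|s_P\|_2+\bar\Delta,\qquad
\|\delta_P\|_2\le\sqrt2\|s_P\|_2+\bar\Delta .
\]
\end{theorem}

\paragraph{Relation to the asymptotic theory:} For fixed $d$, the term $\bar\Delta$ vanishes as $N\to\infty$ and then $m\to\infty$. In regular problems $\|s_P\|_2^2$ tends to the H\'ajek--Le Cam constant. The theorems themselves need no constraint qualification, strict complementarity or smoothness of the constraints.

\paragraph{Sample size:} With $m=\lceil\sqrt d\,\rceil$, condition~\eqref{eq:cond} asks for $N$ of order $(K^6+\kappa^2)d^3$ up to logarithms. Suppose that $f(x,z)=f(x)-\ip zx$ with $z\sim\Ncal(0,\Sigma)$, and that the tilt is not truncated to $B$. Then parts (a) and (b) of Lemma~\ref{lem:red} below are exact, so parts (a) and (c) of Theorem~\ref{thm:main} hold for every $N\ge1$ and $m\ge\sqrt r$.

\subsection{Sharpness}

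Take $f(x,z)=\frac12|x-z|^2$ and $P_0=\Ncal(0,I_d)$, so that $\ell=1$ and $r=d$. We omit the truncation, so $P=\Ncal(\theta/\sqrt N,I_d)$. Here $\xs_N$ is the M-estimator, and $\delta_P^2/N$ is its risk.

\begin{theorem}\label{thm:sharp}
The following statements hold for every $N$.
\begin{enumerate}[label=(\alph*)]
\item Let $p\in(0,1)$ and $1\le m\le c_p\sqrt d$. There is a convex penalty $R$ such that
\[
\delta_P^2\ge c_p\,\frac{\sqrt d}{m}\qquad\text{with $\pi_m$-probability at least }1-p,
\]
while $s_P\le C$ for all $\theta$. Moreover, one estimator satisfies $N\E_Q|\xh-\xs_Q|^2\le C$ for every $Q$ such that $\KL(Q\|\Ncal(\vartheta,I_d))\le1$ for some $\vartheta\in\R^d$.
\item There are polytopes in dimensions $d\to\infty$ such that, with $m=\sqrt d$, we have $\delta_P\to\infty$ and $\delta_P^2\ge(2-o(1))s_P^2$ in $\pi_m$-probability.
\end{enumerate}
\end{theorem}

By (a), Theorem~\ref{thm:main}(c) and the bound by $\delta_P^2$ in Corollary~\ref{cor} fail, with any constants, when $m=o(\sqrt d)$. The Kullback--Leibler scale $d^{3/2}/N$ is therefore necessary for them. By (b) and Theorem~\ref{thm:main}, bagging can halve the squared error of the M-estimator at most instances.

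\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:avg}}\label{sec:proof}

We first analyze a Gaussian model, in which one observes $Y=\theta+Z$ with $Z\sim\Ncal(0,I_d)$ independent of $(t,\theta)$. If the pair $(\theta,Y)$ were exchangeable, bagging would compute the posterior mean of the solution. The pair becomes exchangeable only after $Y$ is shrunk by a factor $1-O(1/m)$. A Lipschitz bound lets this shrinkage move the solution by $\ell\sqrt{r/m}$, which is far too much at $m=\sqrt r$. The main step uses convexity to show that it typically moves much less. The proof has three parts:
\begin{itemize}
\item[(a)] stability of the solution under small dilations;
\item[(b)] time reversal in the Gaussian model;
\item[(c)] reduction to the Gaussian model.
\end{itemize}

\paragraph{Notation:} Define
\[
X_P(y)=\sqrt N\Big(\argmin_x\big\{f_P(x)+R(x)-\ip yx/\sqrt N\big\}-\xs\Big),\qquad X=X_{P_0},\qquad T(\theta)=X(A\theta).
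\]
Then $X(0)=0$ and $X=\nabla V$, where $V$ is the convex conjugate of the $\mu$-strongly convex function $h\mapsto N(f+R)(\xs+h/\sqrt N)$. Hence
\begin{equation}\label{eq:coco}
\mu|X(y)-X(y')|^2\le\ip{X(y)-X(y')}{y-y'} .
\end{equation}
In particular $X$ is $1/\mu$-Lipschitz and $T$ is $\ell$-Lipschitz. For a random vector $H$, write $\sd(H)=(\E|H-\E H|^2)^{1/2}$. For fixed $\theta$, put
\[
\bar T(\theta)=\E\,T(\theta+Z),\qquad s(\theta)=\sd\,T(\theta+Z),\qquad D(\theta)^2=\E|T(\theta+Z)-T(\theta)|^2 .
\]
Note that $s\le D\le\ell\sqrt r$.

If $H\ge0$ is a $b$-Lipschitz function of a standard Gaussian vector and $q=(\E H^2)^{1/2}$, the Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:poinc}
\E(H-q)^2=2q(q-\E H)\le2\Var H\le2b^2 .
\end{equation}

\subsection{Stability under small dilations}

Let $\xi\sim\Ncal(0,I_d)$ and $\Psi(v)=\E\ip{A\xi}{T(\sqrt v\,\xi)}$. By~\eqref{eq:coco}, $\Psi$ is nondecreasing and $0\le\Psi(v)\le\sqrt v\,\tr\Sigma/\mu$. Define
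\[
\omega(t)^2=\frac{3}{\mu\sqrt m}\big(\Psi(t+2)-\Psi(t-1)\big).
\]
Since $\sqrt{t+2}-\sqrt{t-1}\le3/\sqrt m$ for $t\ge m$, inequality~\eqref{eq:coco} also gives
\begin{equation}\label{eq:dil}
\E|T(\sqrt{v}\,\xi)-T(\sqrt{v'}\xi)|^2\le\omega(t)^2\qquad\text{for all }v,v'\in[t-1,t+2].
\end{equation}

\begin{lemma}\label{lem:dil}
Let $m\ge\sqrt r$ and draw $(t,\theta)$ from~\eqref{eq:prior}. Then $\E\,\omega(t)^2\le18\ell^2r/m$, and with probability at least $1-p$,
\[
\omega(t)\le C_p\,\ell^{1/4}(\ell+s(\theta))^{3/4}.
\]
\end{lemma}

\begin{proof}
Put $\varphi=\Psi/(\mu\ell^2m^{3/2})$. Then
\[
\omega(t)^2=3\ell^2m\,\big(\varphi(t+2)-\varphi(t-1)\big),\qquad 0\le\varphi\le 2r/m\le2m\quad\text{on }[0,2m+2].
\]
If $h$ is nondecreasing on this interval with values in $[0,h_{\max}]$, then
\begin{equation}\label{eq:tele}
\E[h(t+2)-h(t-1)]=\frac1m\Big(\int_{2m-1}^{2m+2}h-\int_{m-1}^{m+2}h\Big)\le\frac{3h_{\max}}m .
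\end{equation}
The choice $h=\varphi$ proves the first claim.

\emph{Step 1: a typical increment of $\varphi$ is controlled by its current value.} Let $\alpha=1+\varphi(t-1)$ and $\beta=1+\varphi(t+2)$. Apply~\eqref{eq:tele} to $h=1-(1+\varphi)^{-1/2}$. By Markov's inequality, with probability at least $1-p/2$,
\[
\frac{\beta-\alpha}{2\beta\sqrt\alpha}\le\alpha^{-1/2}-\beta^{-1/2}\le\frac{6}{pm}.
\]
As $\beta\le3m$, this gives $\beta-\alpha\le C_p\sqrt\alpha$, so $\beta\le C_p\alpha$. Using the display again, $m(\beta-\alpha)\le C_p\alpha^{3/2}$. Therefore
\begin{equation}\label{eq:step1}
\omega(t)^2\le C_p\,\ell^2(1+\varphi(t))^{3/2}.
\end{equation}

\emph{Step 2: $\varphi(t)$ is controlled by $s$ at the drawn instance.} Consider the Jensen gap $\tilde g(y)=\E V(y+AZ)-V(y)\ge0$, and let $g(\theta)=\tilde g(A\theta)$. Convexity of $V$ along rays gives
\[
\E[g(\theta)\mid t]=\E_\xi V(\sqrt{t+1}A\xi)-\E_\xi V(\sqrt tA\xi)\ge(\sqrt{t+1}-\sqrt t)\Psi(t).
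\]
Hence $\varphi(t)\lesssim\E[g(\theta)\mid t]/(\mu\ell^2m)$.

Next we show that $\sqrt g$ concentrates. The first term of $\tilde g$ has a $1/\mu$-Lipschitz gradient and $V$ is convex, so
\[
0\le\tilde g(y')\le\tilde g(y)+\ip{\nabla\tilde g(y)}{y'-y}+|y'-y|^2/(2\mu).
\]
Taking $y'=y-\mu\nabla\tilde g(y)$ yields $|\nabla\tilde g|^2\le2\tilde g/\mu$. Thus $\sqrt g$ is $\ell\sqrt{\mu/2}$-Lipschitz. By~\eqref{eq:poinc} and Chebyshev's inequality, with probability at least $1-p/2$,
\[
\E[g(\theta)\mid t]\le2g(\theta)+C_p\,\mu\ell^2m .
\]
Finally, convexity of $V$, the identity $\E Z=0$ and Cauchy--Schwarz give
\[
g(\theta)\le\E_Z\ip{AZ}{T(\theta+Z)}\le\sqrt{\tr\Sigma}\;s(\theta)\le\mu\ell m\,s(\theta).
\]
So $\varphi(t)\le C_p(1+s(\theta)/\ell)$. Substituting this in~\eqref{eq:step1} completes the proof.
\end{proof}

\subsection{Time reversal}

Fix $t$, and let $\|\cdot\|_{2,t}$ be the $L^2$ norm given $t$. Put $a=t/(t+1)$ and $U=\sqrt a\,Y$. Both $\theta$ and $U$ have law $\Ncal(0,tI)$, and their cross-covariance is $\sqrt a\,tI$. The pair is therefore exchangeable. Given that either one equals $u$, the other is distributed as $\sqrt a(u+Z)$. Define
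\[
M(u)=\E\,T(\sqrt a(u+Z)),\qquad F(u)=\sd\,T(\sqrt a(u+Z)),\qquad D_*(u)^2=\E|T(\sqrt a(u+Z))-T(u)|^2 .
\]
Then $M(U)$ and $F(U)$ are the posterior mean and standard deviation of $T(\theta)$. Since $\sd$ is a seminorm bounded by the $L^2$ norm, $F$ is $\ell$-Lipschitz.

\begin{lemma}\label{lem:rev}
For every $t\in[m,2m]$:
\begin{enumerate}[label=(\roman*)]
\item each of $F(\theta)-s(\theta)$, $\ D_*(\theta)-D(\theta)$, $\ M(U)-\bar T(Y)$ and $F(U)-s(Y)$ has $\|\cdot\|_{2,t}$ norm at most $\omega(t)+\ell\sqrt r/m$;
\item each of $F(U)-F(\theta)$, $\ |M(U)-T(\theta)|-F(U)$ and $(D_*(\theta)-\sqrt2F(\theta))_+$ has $\|\cdot\|_{2,t}$ norm at most $C\ell$;
\item $\|M(U)-T(\theta)\|_{2,t}=\|F(U)\|_{2,t}=\|F(\theta)\|_{2,t}\ge\|D_*(\theta)\|_{2,t}/\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:dil}, $\|T(Y)-T(U)\|_{2,t}\le\omega(t)$. The triangle inequality, applied given $\theta$, proves the first two bounds.

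Let $Z'$ be a new standard Gaussian vector. The coordinates of $Y+Z'$ have variance $t+2$, and those of $a(Y+Z')$ have variance $t-t/(t+1)^2\in[t-1,t]$. Also $\sqrt a(U+Z')=a(Y+Z')+(\sqrt a-a)Z'$, where $0\le\sqrt a-a\le1/m$. By~\eqref{eq:dil} and the Lipschitz property of $X$,
\[
\|T(Y+Z')-T(\sqrt a(U+Z'))\|_{2,t}\le\omega(t)+\ell\sqrt r/m .
\]
Taking means and standard deviations given $Y$ proves the other two bounds.

(ii) and (iii). Represent the pair through a midpoint $W\sim\Ncal(0,tI)$:
\[
\theta=a^{1/4}W+\tau G_1,\qquad U=a^{1/4}W+\tau G_2,\qquad\tau^2=t(1-\sqrt a)\le1,
\]
where $G_1,G_2$ are standard Gaussian and $W,G_1,G_2$ are independent. Given $W$, the variables $F(\theta)$ and $F(U)$ are iid with variance at most $\ell^2$. This proves the first bound in (ii) and the second equality in (iii). Given $U$, the variable $|M(U)-T(\theta)|$ has second moment $F(U)^2$. This proves the first equality in (iii) and, by~\eqref{eq:poinc}, the second bound in (ii).

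Now let $H=|T(U)-T(\theta)|$ and $J(W)=\sd(T(U)\mid W)$. The function $J$ is $\ell$-Lipschitz, and
\begin{equation}\label{eq:three}
\E[H^2\mid\theta]=D_*(\theta)^2,\qquad \E[H^2\mid W]=2J(W)^2,\qquad \E[J(W)^2\mid\theta]\le F(\theta)^2 .
\end{equation}
The last relation is the law of total variance, because $U$ and $\theta$ are independent given $W$. Taking expectations in~\eqref{eq:three} finishes (iii).

The laws of $U$ given $\theta$, of $(\theta,U)$ given $W$, and of $W$ given $\theta$ are Gaussian with covariance at most the identity. By~\eqref{eq:poinc}, each of
\[
D_*(\theta)-H,\qquad H-\sqrt2J(W),\qquad J(W)-\E[J(W)^2\mid\theta]^{1/2}
\]
has norm at most $C\ell$. Together with the inequality in~\eqref{eq:three}, this finishes (ii).
\end{proof}

\subsection{Reduction to the Gaussian model}

Let $S=N^{-1/2}\sum_{i=1}^Nw(z_i)$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:red}
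Assume A1--A4 and~\eqref{eq:cond}. On an enlarged probability space, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Each of $\sqrt N(\xs_P-\xs)-T(\theta)$, $\ s_P-s(\theta)$ and $\delta_P-D(\theta)$ has $\|\cdot\|_2$ norm at most $C\ell\eta$. There is a standard Gaussian $Z$, independent of $(t,\theta)$, such that $Y=\theta+Z$ satisfies $\|S-Y\|_2\lesssim\eta$.
\item There is $\theta'$ with $\|\theta-\theta'\|_2\lesssim\eta$ whose law given $t$ and the samples is $\Ncal(aS,aI)$.
\item There are iid standard Gaussians $Z_0,\dots,Z_m$, independent of $(t,\theta)$, such that
\[
\Big\|\sqrt N(\xbag-\xs)-\frac1m\sum_{j=1}^mT(\theta+Z_0+Z_j)\Big\|_2\lesssim\ell\big(\eta+\sqrt r/m\big).
\]
\end{enumerate}
\end{lemma}

\subsection{Completing the proofs}

Call a random variable \emph{negligible} if, for every $p$, its norm is at most $C_p\ell^{1/4}(\ell+s(\theta))^{3/4}$ with probability at least $1-p$. By Chebyshev's inequality and Lemma~\ref{lem:dil}, this holds whenever $\|\cdot\|_2\lesssim\ell$ or $\|\cdot\|_{2,t}\lesssim\omega(t)+\ell$. Since $m\ge\sqrt r$ and $\eta\le c_0$, the errors in Lemma~\ref{lem:rev}(i)--(ii) and those bounded by multiples of $\ell$ in Lemma~\ref{lem:red} are negligible. In particular $s_P$, $s(\theta)$, $s(Y)$, $F(\theta)$ and $F(U)$ differ by negligible amounts. As $\|s_P-s(\theta)\|_2\lesssim\ell$, we may replace $s(\theta)$ by $s_P$ in the definition of negligible.

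For Theorem~\ref{thm:avg}, Lemmas~\ref{lem:dil}, \ref{lem:rev}(i),(iii) and~\ref{lem:red}(a) show that $\|F(U)\|_2=\|F(\theta)\|_2$ is within $\bar\Delta$ of $\|s_P\|_2$.

\paragraph{Lower bounds:} Put $\tilde x=\sqrt N(\xh-\xs)$. Condition on $t$, the samples and the estimator's randomization. Then $\tilde x$ is fixed and $T(\theta')$ has standard deviation $F(\sqrt aS)$. So $|\tilde x-T(\theta')|$ has conditional second moment at least $F(\sqrt aS)^2$. Using~\eqref{eq:poinc} for the first bound, we obtain
\[
\big\|\big(F(\sqrt aS)-|\tilde x-T(\theta')|\big)_+\big\|_2\le\sqrt2\,\ell,\qquad
\|\tilde x-T(\theta')\|_2\ge\|F(\sqrt aS)\|_2 .
\]
By Lemma~\ref{lem:red}(a)--(b), both $F(\sqrt aS)-F(U)$ and $T(\theta')-\sqrt N(\xs_P-\xs)$ have $\|\cdot\|_2$ norm at most $C\ell\eta$. The two bounds above now give the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:avg}, respectively.

\paragraph{Upper bounds:} Use Lemma~\ref{lem:red}(c), and apply Lemma~\ref{lem:rev} with $Y=\theta+Z_0$. Write
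\[
\frac1m\sum_{j=1}^mT(Y+Z_j)-T(\theta)=\big(M(U)-T(\theta)\big)+\big(\bar T(Y)-M(U)\big)+\mathcal E .
\]
The Monte Carlo error $\mathcal E$ satisfies
\[
\E[|\mathcal E|^2\mid Y]=s(Y)^2/m\le\min\{\ell s(Y),\ \ell^2r/m\}.
\]
It is thus negligible, and $\|\mathcal E\|_2\le\ell\sqrt{r/m}$. The second term is controlled by Lemma~\ref{lem:rev}(i). The length of the first term is $F(U)$ up to a negligible amount, and its $\|\cdot\|_2$ norm is exactly $\|F(U)\|_2$. This proves both upper bounds.

\paragraph{Comparison of the benchmarks:} The inequality $s_P\le\delta_P$ always holds. Replace $\delta_P$ by $D(\theta)$ using Lemma~\ref{lem:red}(a), and then by $D_*(\theta)$ using Lemma~\ref{lem:rev}(i). Parts (ii) and (iii) of Lemma~\ref{lem:rev} give the remaining claims of the two theorems. A union bound completes Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

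We take $R(x)=R_0(\sqrt Nx)/N$, and in this section we write $T=\prox_{R_0}$. Then $\sqrt N\xs_P=T(\theta)$ and $\sqrt N\xs_N=T(Y)$, where $Y=\theta+Z$ is $\sqrt N$ times the sample mean.

\subsection{The size of the neighborhood}

Let $k=d-1$, write $\theta=(u,v)\in\R\times\R^k$, and put $h^2=\sqrt k/m$. The hypothesis on $m$ lets us assume that $h$ and $k$ exceed any given constant $C_p$. For a phase $\psi_0$ to be chosen, define
\begin{gather*}
\chi(v)=2\sqrt{m/k}\,\sqrt{mk+|v|^2},\qquad\psi(u,v)=u/h+\chi(v)+\psi_0,\\
V(u,v)=\frac{u^2}4+\frac{|v|^2}{4\sqrt k}+\frac{h^2}{40}\cos\psi(u,v).
\end{gather*}
We have $|\nabla\chi|^2\le4m/k$ and $\|\nabla^2\chi\|_{\mathrm{op}}\le2/k$. So the Hessian of the cosine term lies between $\pm\,\mathrm{diag}(1/20,\,I_k/(4\sqrt k))$, and $0\prec\nabla^2V\preceq I$. Hence $R_0=V^*-|\cdot|^2/2$ is convex, and $T=\nabla V$ has components
\[
T_u=\frac u2-\frac h{40}\sin\psi,\qquad T_v=\frac v{2\sqrt k}-\frac{h^2}{40}\sin\psi\;\nabla\chi(v).
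\]
The last term has norm at most $1$, and $T_u$ is a $1$-Lipschitz scalar function. Therefore $s_P\le C$.

\paragraph{An accurate estimator:} Estimate $T_v$ by $Y_v/(2\sqrt k)$, which has risk $O(1)$. In $T_u$, replace $u$ by $Y_u$ and $\chi(v)$ by
\[
\widehat\chi=2\sqrt{m/k}\,\sqrt{(m-1)k+|Y_v|^2}.
\]
Since $|Y_v|^2-k$ has mean $|v|^2$ and variance $4|v|^2+2k$,
\[
h^2\,\E(\widehat\chi-\chi(v))^2\le h^2\cdot\frac{4m}k\cdot\frac{4|v|^2+2k}{mk+|v|^2}\le\frac{16}{\sqrt k}.
\]
So the scaled risk is $O(1)$ for every $\theta$. This estimator is an $O(1)$-Lipschitz function of $Y$.

Now suppose $\KL(Q\|\Ncal(\vartheta,I))\le1$. Talagrand's inequality $\Wass^2\le2\KL$ for the quadratic Wasserstein distance~\cite{Ta} couples each sample with a Gaussian one at mean squared distance at most $2$. After centering and summing, $Y-\sqrt N\E_Qz$ is within $L^2$ distance $\sqrt2$ of a standard Gaussian vector. As $\sqrt N\xs_Q=T(\sqrt N\E_Qz)$, the scaled risk under $Q$ is also $O(1)$.

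\paragraph{The benchmark is large:} With probability at least $1-p/2$, we have $|v|^2\le4mk/p$. Fix such a $\theta$, and let $\gamma=\psi(\theta+Z)-\psi(\theta)$. The Poincar\'e inequality gives $\Var\gamma\le h^{-2}+4m/k\le5/h^2$.

Put $b=mk+|v|^2$. The variable $\sqrt{mk+|v+Z_v|^2}$ has second moment $b+k$ and variance at most $1$. Its mean therefore lies between $\sqrt{b+k-1}$ and $\sqrt{b+k}$, which gives $c_p\le\E\gamma\le1$. For large $h$, the number $\zeta=\E e^{i\gamma}-1$ thus satisfies
\[
|\zeta|\ge|e^{i\E\gamma}-1|-\sqrt5/h\ge c_p .
\]
The bias of $T_u(Y)$ is $-\frac h{40}\mathrm{Im}(e^{i\psi(\theta)}\zeta)$, and $\zeta$ does not depend on $\psi_0$. If $\psi_0$ is uniform on $[0,2\pi)$, the bias has size at least $c_ph$ with probability at least $1-p/2$. By Fubini's theorem, some fixed $\psi_0$ gives $\delta_P^2\ge c_ph^2$ with $\pi_m$-probability at least $1-p$. This proves (a).

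\subsection{The factor two}

For an integer $q\to\infty$, set $d=q^{20}$, $m=q^{10}$, $k=q^{12}$ and $n_q=\lceil\exp(q^{11})\rceil$. Draw $v_1,\dots,v_{n_q}$ independently from $\Ncal(0,I_k/k)$. Let $R_0$ be the indicator of the product of $q^8$ copies of $\mathrm{conv}\{v_i/q\}$. By Bernstein's inequality and a union bound, with probability tending to one,
\begin{equation}\label{eq:orth}
\max_{i,j}\big|\ip{v_i}{v_j}-\one\{i=j\}\big|\le Cq^{-1/2}.
\end{equation}
On this event the radius and the diameter of the polytope give, for all $\theta$,
\begin{equation}\label{eq:diam}
s_P^2\le(1+o(1))q^6,\qquad\delta_P^2\le(2+o(1))q^6 .
\end{equation}

Consider one block, and let $\theta,Y\in\R^k$ denote the corresponding coordinates. With probability tending to one, $|\theta|^2$ and $|Y|^2$ are of order $mk$, and the cosine of their angle is $1-\epsilon$ with $\epsilon$ of order $1/m$. Condition on such a pair. Then
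\[
(\alpha_i,\beta_i)=\sqrt k\,\big(\ip{v_i}{\theta}/|\theta|,\ \ip{v_i}{Y}/|Y|\big)
\]
are iid pairs of standard normal variables with correlation $1-\epsilon$.

We use a classical fact about Gaussian extremes~\cite[Chapters 1--2]{LLR}. There are $b_q\sim\sqrt{2\log n_q}$ such that the two largest $\alpha_i$, centered by $b_q$ and multiplied by $\sqrt{\log n_q}$, converge jointly in law to two almost surely distinct variables. So the gap between the two largest values of $\ip{v_i}\theta$ has order $\sqrt{m/\log n_q}\asymp q^{-1/2}$. If $I$ is the maximizing index, then by~\eqref{eq:orth}, with probability tending to one,
\[
\ip{\theta-v_I/q}{v_j-v_I}\le0\qquad\text{for all }j .
\]
This says that $\theta$ projects to the vertex $v_I/q$. In the same way $Y$ projects to $v_{I'}/q$, where $I'$ maximizes $\beta_i$.

Given all the $\alpha_i$, the variable $\beta_I$ is normal with mean $(1-\epsilon)\alpha_I$ and variance at most $2\epsilon$. Hence
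\[
\beta_I=b_q-\epsilon b_q+O_{\mathbb P}(q^{-5}),\qquad\beta_{I'}=b_q+O_{\mathbb P}(q^{-11/2}),\qquad\epsilon b_q\asymp q^{-9/2}.
\]
So $I\ne I'$ with probability tending to one, and the two projections are then at squared distance $(2-o(1))/q^2$.

Sum over the blocks. By Fubini's theorem, some fixed $(v_i)$ satisfies~\eqref{eq:orth} and has $\E_{\pi_m}\delta_P^2\ge(2-o(1))q^6$. In view of~\eqref{eq:diam}, $\delta_P^2/q^6\to2$ in probability, and (b) follows. \qed

\section{Discussion}

At most instances near any given problem, the smallest possible error is, to leading order, the standard deviation of the perturbed solution. Bagging attains it, and the benchmark $\delta^2$ overstates the squared error by at most a factor of two. The lower bound sought in~\cite{Kh} thus holds at most instances, although it fails as a local minimax bound at some.

Three questions remain. We have not optimized the requirement of about $d^3$ samples for general noise. Theorem~\ref{thm:sharp} shows that the scale $m\asymp\sqrt d$ is needed to compare $\delta_P$ with the optimal error, but it does not exclude another estimator, ignorant of $P_0$, that attains $s_P$ on smaller neighborhoods. Finally, we do not know the best exponent of $s_P$ in the remainder $\Delta_P$.

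\appendix
\section{Proof of Lemma~\ref{lem:red}}\label{app}

We use two published inequalities.
\begin{enumerate}[label=(F\arabic*)]
\item \cite[Theorem 1]{Bo} If $\xi_i\in\R^d$ are iid and centered, with identity covariance and finite fourth moment, then
\[
\Wass\Big(n^{-1/2}\sum_{i\le n}\xi_i,\ \Ncal(0,I)\Big)\le14\,d^{1/4}\big\|\E[\xi_1\xi_1^\top|\xi_1|^2]\big\|_F^{1/2}\,n^{-1/2}.
\]
\item \cite{BL,OV} Let $\gamma$ be a Gaussian law with covariance at most $I$, conditioned on a convex body. The Talagrand and logarithmic Sobolev inequalities give $\Wass^2(\nu,\gamma)\le\int|\nabla\log(d\nu/d\gamma)|^2\,d\nu$.
\end{enumerate}
Optimal couplings are chosen measurably in the conditioning variables. We also need a tail bound:
\begin{equation}\label{eq:tail}
\E\big[|G|^2\one\{|G|>\rho/4\}\big]\le24m/N\lesssim\eta^2\qquad\text{for }G\sim\Ncal(0,vI),\ v\le3m .
\end{equation}
Indeed, write $G=\sqrt v\,\xi$. On this event $|\xi|^2\ge8(d+\log N)$, so $|\xi|^2\le8e^{|\xi|^2/4}e^{-d}/N$. Now use $\E e^{|\xi|^2/4}=2^{d/2}$.

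\subsection{The tilted problem and part (a)}

The instance attached to $\theta\notin B$ is the one attached to $\theta=0$, and $\|\theta\one\{\theta\notin B\}\|_2\lesssim\eta$ by~\eqref{eq:tail}. The maps $T$, $s$ and $D$ are $2\ell$-Lipschitz. For parts (a) and (c), it therefore suffices to prove the bounds for each fixed $\theta\in B$.

Let $\Lambda(u)=\log\E_{P_0}e^{\ip uw}\ge0$. By A4 and Cauchy--Schwarz, every unit projection of $w$ has fourth moment $O(K^4)$ under any tilt with $|u|\le1/(4K)$. On that ball the third derivative of $\Lambda$ thus has norm $O(K^3)$. The ball contains $B/\sqrt N$ when $c_0$ is small. Put
\[
b(\theta)=\sqrt N\,\E_Pw=\sqrt N\nabla\Lambda(\theta/\sqrt N),\qquad\Gamma=\Cov_Pw=\nabla^2\Lambda(\theta/\sqrt N).
\]
Since $(K^3+\kappa)\rho^2/\sqrt N\lesssim\eta$, Taylor's theorem gives
\begin{equation}\label{eq:moments}
|b(\theta)-\theta|\lesssim\eta,\qquad\|\Gamma-I\|_F\lesssim\eta,\qquad\KL(P\|P_0)\lesssim|\theta|^2/N .
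\end{equation}

Let $\Xi$ be the centered, normalized sum of $w$ over $N$ or $N'$ samples. Apply (F1) to $\Gamma^{-1/2}(w-\E_Pw)$, for which the Frobenius norm in (F1) is $O(K^4d^{3/2})$. As $\|\Gamma^{1/2}-I\|_F\le\|\Gamma-I\|_F$, we get
\begin{equation}\label{eq:clt}
\Wass(\Xi,\Ncal(0,I))\lesssim K^2d/\sqrt N+\eta\lesssim\eta .
\end{equation}
For the full sample, $S=b(\theta)+\Xi$. An optimal coupling provides $Z$, standard Gaussian given $(t,\theta)$, with $\|\Xi-Z\|_2\lesssim\eta$ and $\|S-Y\|_2\lesssim\eta$.

Next, $\nabla f_P(x)=\nabla f(x)-Ab(\theta)/\sqrt N+e(x)$, where
\[
e(x)=\int\big(\nabla f(x,z)-\nabla f(\xs,z)\big)\,d(P-P_0)(z).
\]
We have $e(\xs)=0$. By A3, \eqref{eq:moments} and Pinsker's inequality, $e$ has Lipschitz constant at most $CL\rho/\sqrt N\le\mu/2$. So $f_P$ is $\mu/2$-strongly convex and $X_P$ is $2/\mu$-Lipschitz. Comparing the optimality conditions of the two problems gives
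\[
|X_P(y)-X(Ab(\theta)+y)|\lesssim\frac{\kappa\rho}{\sqrt N}\,|X(Ab(\theta)+y)|.
\]
Together with~\eqref{eq:moments}, this implies
\begin{equation}\label{eq:maps}
|X_P(Ah)-T(\theta+h)|\lesssim\ell\eta\,(1+|h|/\rho)\qquad\text{for all }h\in\R^d .
\end{equation}
The case $h=0$ is the claim about $\xs_P$. It also shows that $\sqrt N|\xs_P-\xs|\lesssim\ell\rho$.

For a fixed point $x$ and $n_1\in\{N,N'\}$ samples, A3 and independence give
\begin{equation}\label{eq:anchor}
\E\Big|n_1^{-1/2}\sum_i\big(\nabla f_P(x)-\nabla f(x,z_i)\big)-A\Xi\Big|^2\le L^2|x-\xs|^2 .
\end{equation}
Take $x=\xs_P$ and $n_1=N$. With the coupling above and~\eqref{eq:maps}, we obtain $\|\sqrt N(\xs_N-\xs)-T(\theta+Z)\|_2\lesssim\ell\eta$. The claims about $s_P$ and $\delta_P$ follow from the triangle inequality.

\subsection{The posterior and part (b)}

Fix $t$ and the samples. Let $\nu$ be the posterior law of $\theta$ and let $\gamma=\Ncal(aS,aI)$. Denote their conditional laws on $B$ by $\nu_B$ and $\gamma_B$. The densities of these laws are proportional to
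\[
\exp\big(\ip\theta S-N\Lambda(\theta/\sqrt N)-|\theta|^2/(2t)\big)\quad\text{and}\quad\exp\big(\ip\theta S-|\theta|^2/2-|\theta|^2/(2t)\big).
\]
The logarithm of their ratio has gradient $\theta-b(\theta)$. By (F2) and~\eqref{eq:moments}, $\Wass(\nu_B,\gamma_B)\lesssim\eta$.

Moving only the mass outside $B$ shows that $\Wass^2(\nu,\nu_B)\le4\int_{B^c}|\theta|^2d\nu$, and likewise for $\gamma$. For $\nu$, the expectation of this bound is $O(\eta^2)$ by~\eqref{eq:tail}. For $\gamma$, write a draw as $H=aS+\sqrt aG$ with $G$ standard Gaussian. Then $|H|\le|S-Y|+|Y|+|G|$, so
\[
|H|^2\one\{H\notin B\}\le9\big(|S-Y|^2+|Y|^2\one\{|Y|>\rho/4\}+|G|^2\one\{|G|>\rho/4\}\big).
\]
This has expectation $O(\eta^2)$ by part (a) and~\eqref{eq:tail}. Hence $\E\,\Wass^2(\nu,\gamma)\lesssim\eta^2$, and an optimal coupling gives $\theta'$.

\subsection{The algorithm and part (c)}

Both loops have the form $x\leftarrow\prox_{\lambda R}(x-\lambda G(x,z))$, where $G(\cdot,z)$ is $L$-Lipschitz and its mean $\bar G$ is $\nabla f_P$ plus a constant. Let $x^\circ$ solve $0\in\bar G(x)+\partial R(x)$, and let $v=\E|G(x^\circ,z)-\bar G(x^\circ)|^2$. Let $\epsilon_k$ be the mean squared distance to $x^\circ$ after $k$ steps. The proximal map is nonexpansive, and $x^\circ=\prox_{\lambda R}(x^\circ-\lambda\bar G(x^\circ))$. Therefore
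\[
\epsilon_{k+1}\le(1-\lambda\mu+2\lambda^2L^2)\,\epsilon_k+2\lambda^2v .
\]
Condition~\eqref{eq:cond} implies $\lambda\le\mu/(4L^2)$ and $n\ge N/(8m)$. The contraction factor is then at most $1-\lambda\mu/2$, and
\begin{equation}\label{eq:sgd}
\epsilon_n\le N^{-3}\epsilon_0+\frac{Cvm\log N}{\mu^2N}.
\end{equation}
For the pilot, $x^\circ=\xs_P$ and $v\lesssim\sigma^2d+L^2|\xs_P-\xs|^2\lesssim\sigma^2d$. Thus
\begin{equation}\label{eq:pilot}
\sqrt N\|\bar x-\xs\|_2\lesssim\ell\rho .
\end{equation}

The target $x_j^\circ$ of the $j$th inner loop satisfies $\sqrt N(x_j^\circ-\xs)=X_P(y_j)$, where
\[
y_j=\sqrt N\big(\nabla f_P(\bar x)-\bar g\big)+\sqrt N(\bar g-u_j).
\]
We treat the two terms in turn. By~\eqref{eq:clt}, \eqref{eq:anchor} and~\eqref{eq:pilot}, the vector $\sqrt{N'}(\nabla f_P(\bar x)-\bar g)$ is within $C\sigma\eta$ of $AZ_0$ in $L^2$, for a standard Gaussian $Z_0$ coupled with the second batch.

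For the second term, A3 gives $|g_i-\nabla f(\xs)+Aw(z_i)|\le L|\bar x-\xs|$. So $\sqrt{N'}(\bar g-u_j)$ is within $C\sigma\eta$ in $L^2$ of
\[
A\,(N')^{-1/2}\sum_ie_{ij}\big(w(z_i)-\bar w\big)=A\widehat\Gamma^{1/2}Z_j .
\]
Here $\bar w$ and $\widehat\Gamma$ are the empirical mean and covariance of $w$ on the second batch. The vectors $Z_1,\dots,Z_m$ are iid standard Gaussian, independent of $t$, $\theta$, the samples and $Z_0$. The fourth moment bound and~\eqref{eq:moments} give
\[
\E\|\widehat\Gamma^{1/2}-I\|_F^2\le\E\|\widehat\Gamma-I\|_F^2\lesssim\eta^2+K^4d^2/N\lesssim\eta^2 .
\]
Also $\sqrt{N/N'}-1\le1/m$. It follows that $\|y_j-A(Z_0+Z_j)\|_2\lesssim\sigma(\eta+\sqrt r/m)$. By~\eqref{eq:maps},
\[
\|\sqrt N(x_j^\circ-\xs)-T(\theta+Z_0+Z_j)\|_2\lesssim\ell\big(\eta+\sqrt r/m\big).
\]
In particular $\sqrt N\|x_j^\circ-\bar x\|_2\lesssim\ell\rho$.

Finally, condition on $\bar x$ and $u_j$, and apply~\eqref{eq:sgd} with $v\le L^2|x_j^\circ-\bar x|^2$. This gives
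\[
N\,\E|\xh_j-x_j^\circ|^2\lesssim\frac{\kappa^2m\log N}{N}\,\ell^2\rho^2\lesssim\ell^2\eta^2 .
\]
Averaging over $j$ proves part (c). \qed

\end{document}
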